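# Electing a Condorcet Winner Under a Deadline: Sharp Thresholds for Myopic Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group that votes against the clock may miss a candidate who beats every rival head to head. In the *Consensus Under a Deadline* (CUD) model of Bannikova et al., such a Condorcet winner is elected if a majority of the $n$ voters rank it first, and $\lceil n/2\rceil-1$ first places were conjectured to suffice. We refute the conjecture and determine what can be guaranteed in large electorates. With a long deadline, lazy voters offer no guarantee below a first-place share of $1/3$, and probability $1/2$ for shares between $1/3$ and $1/2$. For proactive voters the threshold is $3/8$. Below it, the Condorcet winner can be elected with exponentially small probability. Above it, we find the exact asymptotic guarantee, which we also extend to shorter deadlines. For proactive voters and a long deadline, we then obtain the threshold in closed form as a function of the pairwise winning margin, apart from isolated margins where it jumps. Finally, a small change to the protocol elects every initially viable Condorcet winner whose share exceeds $1/3$.

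## 1 Introduction

We ask how much initial support a Condorcet winner needs in order to survive a voting process with a deadline. The process is the CUD game of Bannikova et al. (2021). Voters start at their first choices, and in each round one randomly selected applicant may change her ballot. A candidate drops out once too few rounds remain for it to collect the required majority.

Bannikova et al. prove that a candidate with $\lfloor n/2\rfloor+1$ first places wins, provided that it is viable at the start (their Theorem 2). They conjecture that $\lceil n/2\rceil-1$ first places suffice for a Condorcet winner (their Conjecture 1). We determine how far their theorem can be improved in this direction.

### 1.1 Motivation

Consider a large society choosing among three conference venues. One venue is the first choice of 34% of the members and beats both others head to head. Instant runoff voting would choose it: the venue cannot come last among three, and it wins the final round.

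CUD also removes weak candidates and lets their supporters move on, so one might expect the same outcome. However, its transfers take place one at a time, and each uses up a round. The venue can therefore drop out while many of its supporters are still waiting to vote for it. Example 1 shows that this can be almost certain.

### 1.2 Contributions

The table gives the asymptotic worst-case probability of electing a Condorcet winner with first-place share at least $\alpha$, under a long deadline. Here

$$\varphi(p)=\max_{i\ge1}\Pr[\mathrm{Bin}(2i,p)>i].$$

| Share | Lazy voters | Proactive voters | Modified protocol |
|---|---|---|---|
| $\alpha<1/3$ | $0$ | $0$ | $0$ |
| $1/3<\alpha<3/8$ | $1/2$ | $0$ | $1$ |
| $3/8<\alpha<1/2$ | $1/2$ | $1-\varphi(2-4\alpha)$ | $1$ |

These guarantees hold for any number of candidates, and three candidates suffice for the matching examples (Theorems 1, 2 and 4). Theorem 2 also gives the dependence on the deadline.

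Theorem 3 treats proactive voters, a long deadline, and a candidate who wins every pairwise contest by a fixed fraction of the electorate. The guarantee then jumps from exponentially close to $0$ to exponentially close to $1$, along a curve that we compute. Theorem 4 shows that the thresholds for proactive voters cannot be lowered by any rule that selects applicants without seeing the ballots they request.

## 2 Related Work

### 2.1 Iterative voting

Meir et al. (2010) studied the convergence of iterative plurality voting. Brânzei et al. (2013) measured the quality of its outcomes in the worst case, and Kavner and Xia (2021) did so on average. These models have no deadline. The CUD model, both voter types, and the question we address are due to Bannikova et al. (2021). We know of no published improvement of their Theorem 2. Our Lemma 1 refines their Lemmas 1–3.

### 2.2 Instant runoff voting

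It is folklore that instant runoff elects a Condorcet winner with more than a third of the first places; see Morton (2025, Proposition 8). More generally, it elects a candidate whose plurality score is above average in every subset of two or more candidates that contains it. Durand (2025) calls this a *Super Condorcet Winner*. Our modified protocol rests on the same counting argument, and Example 3 is the familiar centre squeeze.

### 2.3 Unfair games

The function $\varphi$ is the value of a game studied by Mosteller (1961). A player who wins each point with probability $p<1/2$ chooses an even number of points and must win more than half of them. In our setting, the length of this game is the number of voters who do not get a turn before the outcome is settled.

## 3 Model

There are $n$ voters with strict rankings of a finite set of candidates. Winning requires $\sigma$ votes, where $n/2<\sigma\le n$, and the deadline is $\tau$ steps away. Failure to agree is everyone's worst outcome. Each voter initially votes for her first choice, and $s_c$ denotes the current score of candidate $c$.

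When $t$ steps remain, we call $\theta=\sigma-t$ the *bar*. It starts at $\theta_0=\sigma-\tau$ and rises by one at each step. The set of *possible winners* is $W=\{c:s_c\ge\theta\}$. The game stops when $|W|\le1$, and the member of $W$, if there is one, is elected.

In each step, a voter evaluates a ballot by the set of possible winners at bar $\theta+1$ that would result if she alone moved.

- A **lazy** voter cares only about her favourite member of that set.
- A **proactive** voter cares first about that favourite, and then prefers it to have a higher score.

As in the analysis of Bannikova et al., a voter applies to move only if her best ballot is a strict improvement. One applicant is selected uniformly at random. If nobody applies, the bar still rises. All voters are of the same type.

Nobody applies while $\theta\le0$, so all deadlines $\tau\ge\sigma$ are equivalent. We call them *long*.

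A possible winner is *critical* if its score equals the bar. A voter is *stranded* if her ballot is outside $W$. A voter's *target* is her favourite member of $W$, leaving out her current ballot if it is critical.

**Example 1.** Suppose that 34% of the voters rank $w$ first, 37% have $c\succ w\succ d$, 17% have $d\succ w\succ c$, and 12% have $d\succ c\succ w$. Then $w$ beats $c$ by 51 to 49 and $d$ by 71 to 29.

Let the voters be proactive and the deadline long. Nothing happens until the bar reaches 29%, after which the voters of $d$ move in random order. For large $n$, the percentages are close to the following.

| Fraction of $d$'s voters who have moved | Bar | $w$ | $c$ |
|---|---|---|---|
| $0$ | 29 | 34 | 37 |
| $1/4$ | 36.25 | 38.25 | 40 |
| $5/12$ | 41.08 | 41.08 | 42 |

The bar catches $w$ first, while almost 10% of the electorate is still asking to vote for it. Candidate $c$ wins with probability $1-e^{-\Omega(n)}$; this is an instance of the construction in Appendix A.5.

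### 3.1 Quality of CUD outcomes

The *share* of a candidate $w$ is the fraction of voters who rank it first. Its *opposition* is the largest fraction of voters who prefer a given rival to $w$. Thus $w$ is a Condorcet winner exactly when its opposition is below $1/2$.

**Definition 1.** Fix the voter type and the initial bar. The *guarantee* $\Pi_n(\alpha)$ is the infimum of $\Pr[w\text{ is elected}]$ over profiles with $n$ voters, and any number of candidates, in which $w$ is a Condorcet winner with share at least $\alpha$. The guarantee $\Pi_n(\alpha,\gamma)$ is the same infimum over profiles in which $w$ has share at least $\alpha$ and opposition at most $\gamma$.

In asymptotic statements, $n\to\infty$ and the fractional parameters are fixed. Implied constants depend only on those parameters.

## 4 Theoretical Features of CUD with a Condorcet Winner

We first describe a single step. The lemma and the theorems of this section are proved in the appendix.

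**Lemma 1.** *Whenever $|W|\ge2$, the following hold.*

1. *A voter who is not stranded votes for her favourite member of $W$.*
2. *A proactive voter applies if and only if she is stranded or votes for a critical candidate. A lazy voter applies if and only if, in addition, her target is critical. Every applicant asks for her target.*
3. *The next set of possible winners consists of the noncritical members of $W$ and the candidate, if any, who receives the vote.*

In particular, a candidate can drop out only when it is critical, and its score does not fall before then. The next example refutes the conjecture for both voter types.

**Example 2.** Let $n=4r-1$ with $r\ge2$, and let $\theta_0\le r$. There are $2r-1$ voters who rank $w$ first, $r$ with $c\succ w\succ d$, $r-1$ with $d\succ c\succ w$, and one with $d\succ w\succ c$. Then $w$ is a Condorcet winner with $\lceil n/2\rceil-1$ first places.

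At bar $r$, both $c$ and $d$ are critical. With positive probability, the $r-1$ voters with $d\succ c\succ w$ are selected in succession. The bar and the scores of $w$ and $c$ then all equal $2r-1$. The voters of $w$ now apply to vote for $c$, and selecting any of them elects $c$.

We therefore ask what probability can be guaranteed.

**Theorem 1.** *Let the voters be lazy, and let $\sigma-\tau\le\alpha n$. For all sufficiently large $n$,*

$$\Pi_n(\alpha)=\begin{cases}0&\text{if }0<\alpha<1/3,\\[2pt] (\lfloor n/2\rfloor+1)/n&\text{if }1/3<\alpha<1/2.\end{cases}$$

Proactive voters apply even when their target is in no immediate danger. They compete for turns with the supporters of $w$, and this raises the threshold.

**Theorem 2.** *Let the voters be proactive. Let $0<\alpha<1/2$ and $\sigma-\tau=\lfloor\rho n\rfloor$, where $0\le\rho\le\alpha$. Put*

$$\alpha_0=\max\Big\{\frac38,\ \frac{1+2\rho}{4}\Big\}.$$

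1. *If $\alpha<\alpha_0$, then $\Pi_n(\alpha)\le e^{-\Omega(n)}$.*
2. *If $\alpha>\alpha_0$, then*

$$\liminf_{n\to\infty}\Pi_n(\alpha)=1-\varphi\Big(\frac{1-2\alpha}{2-4\alpha_0}\Big).$$

*In both cases, three candidates suffice for the examples.*

Passing from $2i$ to $2i+2$ trials changes $\Pr[\mathrm{Bin}(2i,p)>i]$ by

$$p^2\Pr[\mathrm{Bin}(2i,p)=i]-(1-p)^2\Pr[\mathrm{Bin}(2i,p)=i+1],$$

which has the sign of $p-i/(2i+1)$. Hence $\varphi(p)=p^2$ for $p\le1/3$. Also, $\varphi(p)$ increases to $1/2$ as $p\uparrow1/2$. With a long deadline, the guarantee therefore jumps from $0$ to $1/2$ at $\alpha=3/8$, and it equals $1-(2-4\alpha)^2$ for $5/12\le\alpha<1/2$.

A candidate with less opposition needs fewer first places. We now determine how many. Write $x_+=\max\{x,0\}$.

**Theorem 3.** *Let the voters be proactive and the deadline long. Let $k\ge2$ be an integer, let $\frac1{k+1}<\gamma<\frac1k$, and put*

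$$\alpha^*(\gamma)=\frac1{k+1}\left[1+\frac{k-1}{2k^2}\Big(1-(k+1)\sqrt{1-k\gamma}\Big)_+^2\right].$$

1. *If $\alpha>\alpha^*(\gamma)$, then $\Pi_n(\alpha,\gamma)\ge1-e^{-\Omega(n)}$.*
2. *If $\alpha<\alpha^*(\gamma)$, then $\Pi_n(\alpha,\gamma)\le e^{-\Omega(n)}$, and $k+1$ candidates suffice for the example.*

The threshold equals $1/(k+1)$ up to $\gamma=(k+2)/(k+1)^2$, and then rises towards $(2k-1)/(2k^2)$. For instance, any fixed share above $1/3$ is enough for a candidate who wins every pairwise contest by at least five to four. No smaller ratio has this property.

The next example shows that one cannot go below $1/(k+1)$, however applicants are selected.

**Example 3.** Let $\alpha<\frac1{k+1}<\gamma$, and choose $s\in(\alpha,\frac1{k+1})$ with $(1-s)/k<\gamma$. Give $w$ exactly $\lceil sn\rceil$ first places. Divide the other voters as evenly as possible among $k$ rivals, and let them all rank $w$ second. For large $n$, the opposition of $w$ is below $\gamma$, and $w$ has the strictly lowest score. If $w$ is a possible winner at the start, nobody applies before it is critical, and then only its own voters can apply. So $w$ is never elected, with either voter type.

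Finally, we allow the uniform selection of an applicant to be replaced. Call a selection rule *blind* if it chooses an applicant, possibly at random, using only the history of ballots cast and of who has applied.

The *rescue rule* also looks at the requested ballots. If some stranded applicant asks for a critical candidate, the rule finds a critical candidate with the most such requests and grants one of them. Otherwise it selects any applicant.

**Theorem 4.**

1. *Theorem 2(1) and Theorem 3(2) hold for every blind selection rule.*
2. *Let $k\ge2$ be an integer, and let the voters be of either type. Under the rescue rule, a candidate with share above $1/(k+1)$, opposition below $1/k$, and at least $\sigma-\tau$ first places is elected with certainty.*

With $k=2$, the second part gives the conjectured conclusion for the modified protocol, and needs only $\lfloor n/3\rfloor+1$ first places. By Example 3, the fraction $1/3$ is optimal among all selection rules.

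## 5 Discussion

The simulations of Bannikova et al. found the same additive Price of Anarchy for lazy and proactive voters. The probability of electing a Condorcet winner separates the two types in both directions. Under a long deadline, lazy voters give the better guarantee for shares between $1/3$ and $3/8$, and proactive voters for shares between $3/8$ and $1/2$.

For proactive voters, extra time helps only up to a point: the asymptotic guarantee in Theorem 2 stops improving once $\tau$ reaches $\sigma-n/4$. The remaining gap between $3/8$ and $1/3$ persists under every blind selection rule. It closes when applicants disclose the ballot they want.

**Future Work.** We have not treated shares exactly at the thresholds, or integer values of $1/\gamma$. Extending Theorem 3 to short deadlines remains open, as does the case of electorates that mix the two voter types.

## Appendix A: Proofs

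We use two standard inequalities.

- **Hoeffding (1963).** If $X$ counts the marked items in a uniform sample of $u$ items drawn without replacement, then $\Pr[|X-\mathbb EX|\ge\delta u]\le2e^{-2\delta^2u}$.
- **Azuma (1967).** If each of $\xi_1,\dots,\xi_u$ has nonnegative mean given the past, and $|\xi_i|\le\beta$, then $\Pr[\sum_i\xi_i\le-\eta]\le e^{-\eta^2/(2u\beta^2)}$.

### A.1 Proof of Lemma 1

Part 1 holds initially. Assume that it holds in the current state.

No ballot brings back a candidate outside $W$. A voter can keep any $x\in W$ by voting for it, unless $x$ is critical and is already her ballot. The best favourite she can obtain is therefore her target.

Voting for the target gives it a higher score than any other ballot does, so this is the unique best ballot of a proactive voter. By part 1, it differs from her current ballot exactly when she is stranded or votes for a critical candidate. A lazy voter gains exactly when staying would lose her target, that is, when the target is critical. In that case only a vote for the target keeps it. This proves part 2.

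Noncritical members of $W$ lose no votes, which gives part 3. Part 1 persists because $W$ can only shrink, and the mover chooses her favourite from a set that contains the new $W$. ∎

### A.2 Proof of Theorem 1

The case $\alpha<1/3$ follows from Example 3 with $k=2$.

Let $\alpha>1/3$. When $|W|\ge3$ the bar is at most $n/3$, so $w$ is not critical. Suppose that $w$ is critical and $W=\{w,c\}$. Let $N\ge\lfloor n/2\rfloor+1$ voters prefer $w$ to $c$. Exactly $N-\theta$ of them are stranded, and this number is positive because $\theta\le n/2$.

If $c$ is not critical, these stranded voters are the only applicants, so $w$ survives. If $c$ is critical, all $n$ voters apply and the step ends the game. The applicants who ask for $w$ are those $N-\theta$ voters and the $\theta$ voters of $c$. Thus $w$ wins with probability $N/n$.

For tightness, give $w$ and $c$ exactly $q=\lceil n/2\rceil-1$ first places each, with $c$'s voters ranking $w$ second. The remaining one or two voters have $d\succ w\succ c$. For large $n$, nobody applies before the bar reaches $q$. Both $w$ and $c$ are then critical, and $N=\lfloor n/2\rfloor+1$. ∎

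### A.3 Proof of Theorem 2

**Runoffs.** A *runoff* is a state with $W=\{w,c\}$. Write $a=s_w-\theta$ and $b=s_c-\theta$, let $F$ be the number of stranded voters, and put

$$L=F-a-b+1=2(F+\theta)-n+1.$$

A stranded voter who moves to $w$ lowers $F$ and $b$ by one. One who moves to $c$ lowers $F$ and $a$ by one. These moves preserve $L$. Any other move deserts a critical candidate and elects its rival.

We generate the process as follows. Draw a uniformly random order of the stranded voters in advance. At each step, decide with the appropriate probability whether the selected applicant is stranded. If she is, take the next voter in the order.

**Lemma 2.** *Consider a runoff with proactive voters, $a\ge1$ and $s_w=x\le n/2$, in which a strict majority prefers $w$ to $c$. Mark $\lfloor n/2\rfloor+1-x$ of the stranded voters who prefer $w$. If $L<2$, then $w$ wins. Otherwise, let $X$ count the marked voters among the last $L$ in the order. Then*

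$$\Pr[w\text{ loses}]\le\Pr[X\ge L/2+1]+\frac Lx\Pr[X\ge L/2].\tag{1}$$

*If also $n$ is odd, $b\ge1$, and every stranded voter who prefers $w$ is marked, then*

$$\Pr[w\text{ loses}]\ge\Pr[X\ge L/2+1]-\frac Lx.\tag{2}$$

*Proof.* After any sequence of moves by stranded voters, the number $U$ of marked voters still stranded satisfies

$$U\ge\frac{n+1}2-s_w=\frac L2+b.$$

Equality holds under the assumptions of (2).

If the stranded voters run out, then $s_w>n/2$ and $w$ wins. A losing run must therefore reach a state with $a=0$ and $b\ge0$ through moves of stranded voters alone. In the first such state, $L/2+b\le U\le F=L-1+b$, so $L\ge2$.

If $b\ge1$, discarding the next $b-1$ voters in the order shows that $X\ge L/2+1$. If $b=0$, the preceding state had $(a,b)=(1,0)$ and $F=L$, so $X\ge L/2$. In that state the $\theta\ge x-1$ voters of $c$ also applied. Whatever the order, a stranded voter was then selected with probability at most $L/x$. This proves (1).

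For (2), note that $L$ is even and that $F\ge L-1\ge1$ throughout the runoff. A winning run must reach a state with $b=0$ and $a\ge0$ through moves of stranded voters alone. In the first such state, $U=L/2$ and $F=L-1+a$.

If $a\ge1$, then $X\le L/2$. If $a=0$, the preceding state had $(a,b)=(0,1)$, with $L$ stranded voters and at least $x$ voters of $w$ applying. Hence $\Pr[w\text{ wins}]\le\Pr[X\le L/2]+L/x$. ∎

Put $\bar\rho=\max\{\rho,1/4\}$, so that $\alpha_0=1/4+\bar\rho/2>\bar\rho$. Let

$$p=\frac{1/2-\alpha}{1/2-\bar\rho}=\frac{1-2\alpha}{2-4\alpha_0}.$$

**The guarantee in part 2.** Here $p<1/2$. Since $\alpha>1/3$, candidate $w$ either wins or reaches a runoff. Consider the first runoff.

Either it is the initial state and $\theta\le\rho n$, or a third candidate has just dropped out. In the second case that candidate had $\theta-1\le n/3$ votes and lost at most one, so $F\ge\theta-2$. In both cases $a\ge1$ for large $n$.

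We may assume that $s_w\le n/2$ and $L\ge2$, since otherwise $w$ wins. Then $F+\theta>n/2$, and in both cases

$$F\ge(1/2-\bar\rho)n-1.$$

The marked fraction of the stranded voters is therefore at most $p+O(1/n)$. By Hoeffding's inequality, $\Pr[X\ge L/2]\le2e^{-\Omega(L)}$. The second term of (1) is thus $O(1/n)$, and the first is $o(1)$ if $L\ge n^{1/4}$.

If $L<n^{1/4}$, sampling with and without replacement differ by at most $L^2/F=o(1)$ in total variation. The first term is then at most

$$\Pr[\mathrm{Bin}(L,p)\ge L/2+1]+o(1)\le\varphi(p)+o(1).$$

For odd $L$, the last inequality follows by adding one trial. All these bounds are uniform over profiles, so $\Pi_n(\alpha)\ge1-\varphi(p)-o(1)$.

**A family of profiles.** Take integers $x,y<n/2$ with $F=n-x-y<n/2$. Let $x$ voters rank $w$ first, let $y$ have $c\succ w\succ d$, and let $F$ rank $d$ first. Exactly $\lfloor n/2\rfloor+1-x$ voters of the last block prefer $w$ to $c$. Then $w$ is a Condorcet winner.

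Put $\theta_1=\max\{\theta_0,F\}$ and suppose that $x,y>\theta_1$. Nobody applies before bar $\theta_1$. At that bar the applicants are exactly the voters of $d$, each asking for her favourite of $w$ and $c$. The game therefore proceeds as a runoff with bar $\theta_1$ and $F$ stranded voters.

**Tightness in part 2.** Fix an even $L$ that attains $\varphi(p)$. Take $n$ with $n+L-1$ divisible by four, and put $T=(n+L-1)/2$. Choose

$$x=\lceil\alpha n\rceil,\qquad F=T-\max\{\theta_0,T/2\},\qquad y=n-x-F.$$

Then $\theta_1=\max\{\theta_0,T/2\}=\bar\rho n+O(1)$ and $F+\theta_1=T$, so the runoff has the chosen value of $L$. Moreover $y=(1/2-\alpha+\bar\rho)n+O(1)$, so $\theta_1<x,y<n/2$ for large $n$. The marked fraction tends to $p$. By (2), $w$ loses with probability at least $\varphi(p)-o(1)$.

**Part 1.** Choose $\varepsilon>0$ with $\alpha_0-\varepsilon>\max\{\alpha,\bar\rho+\varepsilon\}$. Take $x=\lceil(\alpha_0-\varepsilon)n\rceil$ and $y=\lceil\alpha_0n\rceil$. Up to additive constants, $F=(1/2-\bar\rho+\varepsilon)n$ and $\bar\rho n\le\theta_1\le(\bar\rho+\varepsilon)n$. Hence $x,y>\theta_1$ and $L\ge2\varepsilon n-O(1)$. Since $F\ge L-1$ throughout the runoff, every step has an applicant.

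Define the *excess* of a set of voters as the number who prefer $w$ to $c$ minus the number who prefer $c$ to $w$. The whole electorate has excess $M\in\{1,2\}$, so the stranded voters have excess $M+b-a$. Initially this is at least $\varepsilon n$.

For $w$ to win, a state with $b=0$ and $a\ge0$ must occur. The stranded voters then form a final segment of the order, of some length $u\ge L-1$, with excess at most $2$. A final segment of length $u$ has expected excess at least $\varepsilon u$. Hoeffding's inequality and a union bound over $u$ show that $w$ wins with probability $e^{-\Omega(n)}$. ∎

### A.4 Proof of Theorem 3(1)

In this subsection and the next, scores, the bar and block sizes are fractions of $n$. Define the positive constants

$$D=1-k\gamma,\qquad K=(k-1)D,\qquad E=(k+1)\gamma-1.$$

For $s>1/(k+1)$, put

$$\Delta_s=(k+1)s-1,\qquad\Lambda_s=(k-1)(\gamma-s)-\Delta_s,$$

$$Q_s(z)=K(\Delta_s+z)-z(\Lambda_s-2z).$$

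For each $z\ge0$, the value $Q_s(z)$ increases with $s$.

**Lemma 3.** *Let $s>1/(k+1)$. Then $\min_{z\ge0}Q_s(z)$ is positive if $s>\alpha^*(\gamma)$ and negative if $s<\alpha^*(\gamma)$.*

*Proof.* We have $Q_s(z)=2z^2-(\Lambda_s-K)z+K\Delta_s$, with $K\Delta_s>0$. The minimum therefore has the sign of $2\sqrt{2K\Delta_s}-(\Lambda_s-K)$.

Define $u>0$ by $\Delta_s=(k-1)u^2/(2k^2)$. Substituting $\gamma=(1-D)/k$ and $s=(1+\Delta_s)/(k+1)$ gives

$$2\sqrt{2K\Delta_s}-(\Lambda_s-K)=\frac{k-1}{k(k+1)}\Big[\big(u+(k+1)\sqrt D\big)^2-1\Big].$$

Finally, $s-\alpha^*(\gamma)$ has the sign of $u-(1-(k+1)\sqrt D)_+$. ∎

Fix $\alpha>\alpha^*(\gamma)$, and assume without loss of generality that $\tau=\sigma$. We construct a potential that is nonpositive when $w$ drops out, and show that it stays positive except with exponentially small probability.

In a state with $w\in W$, let $s$ be the score of $w$. Let $s_1,\dots,s_j$ be the scores of the other members of $W$, which we call *rivals*. Put

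$$a=s-\theta,\qquad R=\sum_i(\gamma-s_i),\qquad Z=\sum_i(s_i-s),\qquad\ell=R-a.$$

Let $F$ be the stranded fraction of the voters. Then

$$Z=j(\gamma-s)-R,\qquad F=1-s-j\gamma+R.\tag{3}$$

A rival's voters, and the stranded voters whose target it is, all prefer it to $w$. Hence $s_i\le\gamma$, and at most $Rn$ stranded voters have a rival as their target. Call a state *late* if $1\le j\le k-1$ and $s\le\gamma$. In a late state, (3) gives

$$0\le R\le F-D.\tag{4}$$

**Step 1: the only use of randomness.** Consider a step from a late state in which a stranded voter is selected. Let $I$ indicate that she moves to a rival, and put

$$\xi=\frac{Rn-I}{Fn-1}-\frac RF=\frac{R/F-I}{Fn-1}.$$

For all other steps put $\xi=0$.

All stranded voters apply. Given that one of them is selected, she is uniform among them, so $I=1$ with probability at most $R/F$. Thus $\xi$ has nonnegative mean given the past. By (4), $|\xi|\le1/(Dn-1)$.

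There are at most $n$ steps. For any fixed $\eta>0$, Azuma's inequality and a union bound show that, with probability $1-e^{-\Omega(n)}$, the sum of $\xi$ over every interval of steps is at least $-\eta$. Call such a run *regular*. It remains to choose $\eta$ so that $w$ wins every regular run when $n$ is large.

**Step 2: the shape of a losing run.** Suppose that $w$ loses a regular run. In the *final state*, from which $w$ drops out, we have $a=0$, $j\ge1$, and $s_i\ge s$ for every rival. So in that state $s\le\gamma$ and $Z\ge0$. Also $j\le k-1$, because $s>1/(k+1)$.

The score of $w$ has not decreased, so $\alpha\le s\le\gamma$ up to the final state. Initially every candidate is in $W$ and all scores are at most $\gamma<1/k$. Hence initially $j\ge k$.

Split each step before the final state into two parts:

- First *delete*, one at a time, the rivals that drop out in that step. Each has score $\theta$, and its voters become stranded.
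- Then make the *move* and raise the bar.

The *endgame* runs from the intermediate state with $j=k-1$ to the final state. Equations (3) and (4) hold throughout it. In particular $F\ge D$ after the deletions of each step. All the voters counted by $F$ applied in that step, so the step does contain a move.

By Lemma 1, each move takes a now stranded voter to a surviving candidate. A move to $w$ preserves $R$ and $a$, while a move to a rival lowers both by $1/n$. So moves preserve $\ell$. A deletion lowers $\ell$ by $\gamma-\theta\ge0$. In the final state $\ell=R\ge0$. Hence $0\le\ell\le R\le1$ throughout the endgame.

For $1\le j\le k-1$, define

$$K_j=K+(k-1-j)E,\qquad Y=K_ja-\ell Z.$$

In the final state, $Y\le0$. Direct expansion gives

$$j\big(1-(j+1)\gamma\big)-K_j=(k-1-j)(j-1)\gamma=:H_j\ge0.\tag{5}$$

Thus $K\le K_j\le k$. Every rival has score at least $\theta$, so $Z\ge-ja$, and therefore

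$$Y\le2ka.\tag{6}$$

**Step 3: $Y$ starts positive.** The endgame starts just after a deletion, so $F\ge\theta$. Since $F=1-ks-Z$ and $\theta=s-a$, this gives $a\ge\Delta_s+Z$. By (3),

$$\ell=(k-1)(\gamma-s)-Z-a\le\Lambda_s-2Z.$$

If $Z\ge0$, then $Y\ge Q_s(Z)\ge Q_\alpha(Z)$. If $Z<0$, then $Y\ge Ka$, and $-(k-1)a\le Z\le a-\Delta_s$ gives $a\ge\Delta_s/k$. In either case, Lemma 3 yields

$$Y\ge y_0:=\min\Big\{\min_{z\ge0}Q_\alpha(z),\ K\Delta_\alpha/k\Big\}>0.$$

**Step 4: deletions.** Use primes for the state after a deletion. Then $Z'=Z+a$, $0\le\ell'\le\ell$, and

$$Y'=(K_j+E)a-\ell'Z'.$$

If $Z'\le0$, then $Y'\ge Ka$. If $Z'>0$, then (3) and $s>1/(k+1)$ give

$$\ell'\le R'<(j-1)(\gamma-s)\le E.$$

Hence $Y'\ge K_ja-\ell'Z$. This is at least $Y$ when $Z\ge0$, and at least $Ka$ when $Z<0$.

In all cases $Y'\ge\min\{Y,Ka\}$. By (6), if $Y\ge0$ then

$$Y'\ge\frac K{2k}\,Y.\tag{7}$$

**Step 5: moves.** Consider a maximal stretch of consecutive moves in the endgame. Its first move changes $R/F$ by $O(1/n)$. Each later move is a whole step from a late state, with a stranded mover and no deletion, so it changes $R/F$ by exactly $\xi$. By regularity, $R/F$ falls by at most $2\eta$ over the stretch, for large $n$.

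Equations (3) and (5) give $Z=jF-(j+1)R-K_j-H_j$. Substituting this and $a=R-\ell$ into $Y$, we obtain

$$\frac YF=\big(K_j+(j+1)\ell\big)\frac RF-j\ell+\frac{\ell H_j}F.$$

During the stretch, $j$ and $\ell$ are constant and $F$ decreases. The coefficient of $R/F$ lies in $[0,2k]$, and the last term does not decrease. So $Y/F$ falls by at most $4k\eta$. Since $D\le F\le1$, a stretch that starts with $Y\ge0$ ends with

$$Y'\ge DY-4k\eta.\tag{8}$$

**Conclusion.** The endgame consists of at most $k-2$ deletions and at most $k-1$ stretches. Put $\lambda=\min\{D,K/(2k)\}$ and $\eta=\lambda^{2k}y_0/(16k^2)$. These constants depend only on $\alpha$ and $\gamma$.

By induction from (7) and (8), after $i\le2k$ deletions and stretches we have

$$Y\ge\lambda^iy_0-4ki\eta>0.$$

This contradicts $Y\le0$ in the final state. Hence $w$ wins every regular run. ∎

### A.5 Proof of Theorem 3(2)

If $\alpha<1/(k+1)$, use Example 3. Otherwise choose $s\in(\alpha,\alpha^*(\gamma))$. By Lemma 3, there is a $z>0$ with $Q_s(z)<0$. Put

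$$a=\Delta_s+z,\qquad\ell=\Lambda_s-2z,\qquad R=a+\ell,\qquad F=1-ks-z=s-a.$$

The inequality $Q_s(z)<0$ says that $z\ell>Ka$. Hence $\ell>0$ and $R>a>0$. Since $R=(k-1)(\gamma-s)-z$, we also have $s<\gamma$ and $F-R=D+\gamma-s>0$.

Use the following profile, with unlisted candidates ranked below in any order.

| Fraction of voters | Ranking |
|---|---|
| $s$ | $w$ |
| $s+z/(k-1)$, for each $1\le i\le k-1$ | $c_i\succ w$ |
| $R/(k-1)$, for each $1\le i\le k-1$ | $d\succ c_i\succ w$ |
| $F-R$ | $d\succ w$ |

Round all block sizes down, and add the leftover voters to the last block. Each $c_i$ is preferred to $w$ by a fraction at most $s+(z+R)/(k-1)=\gamma$. Candidate $d$ is preferred to $w$ by a fraction $F+O(1/n)<\gamma$. For large $n$, the share of $w$ is at least $\alpha$.

Nobody applies until $d$ is critical. From then on, the voters of $d$ move in a uniformly random order, which we draw in advance. Fix a small $\delta>0$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ the number of voters of each block in every initial segment is within $\delta n$ of its mean. Assume that this event holds.

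Suppose that a fraction $x$ of the voters of $d$ have moved, and nobody else has. Up to $O(\delta)$, the score of $w$ minus the bar is $a-xR$, and the lead of each $c_i$ over $w$ is

$$\frac{z+xR}{k-1}-x(F-R)=\frac{z-x(K+z)}{k-1}.$$

This lead decreases in $x$. At $x_0=a/R<1$ it equals $(z\ell-Ka)/((k-1)R)>0$. Choose $x_1\in(x_0,1)$ at which it is still positive, and take $\delta$ sufficiently small.

While $w\in W$ and $x\le x_1$, no $c_i$ is critical. Each step therefore either moves the next voter of $d$, or moves a voter of $w$ and so eliminates $w$. By the time $x$ reaches $x_1$, the score of $w$ would be below the bar. Hence $w$ loses. ∎

### A.6 Proof of Theorem 4

**Part 1.** Example 3 works for every selection rule. In the other constructions for Theorem 2(1) and Theorem 3(2), distribute the rankings of the voters of $d$ among those voters uniformly at random.

By Lemma 1, whether a proactive voter applies depends only on the current ballots and the bar. Given everything that a blind rule has seen, the remaining rankings are therefore still uniformly distributed among the voters of $d$ who have not moved. Thus the rankings of the successive movers from this block appear in uniformly random order.

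Both proofs show that, for all but an exponentially small fraction of these orders, $w$ loses no matter when other applicants are selected. By averaging, some fixed assignment of rankings makes $w$ win with probability at most $e^{-\Omega(n)}$.

**Part 2.** The candidate $w$ starts in $W$. Suppose that it is critical and $|W|\ge2$. Then $\theta=s_w>n/(k+1)$, so $|W|\le k$.

Each rival is the favourite in $W$ of fewer than $n/k$ voters. It follows that $\theta<n/k$, and that $w$ is the favourite in $W$ of more than $n/k$ voters.

Every critical candidate has exactly $\theta$ votes. By Lemma 1, all other voters whose favourite it is are stranded and apply for it, whether they are lazy or proactive. So $w$ has at least one request from a stranded voter, and strictly more such requests than any other critical candidate. The rescue rule grants one of them. Hence $w$ never drops out, and it is elected. ∎
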